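# When FastSLAM 2.0 Converges: Almost Sure Limits and Exact Rates in Linear SLAM

Claude

*Autonomous unpublished manuscript*

## Abstract

In [13], Montemerlo et al. state that FastSLAM 2.0 with one particle converges in expectation for linear SLAM if one landmark is known and all landmarks are seen infinitely often. We show that these hypotheses do not suffice, and we prove sharp replacements. We assume that the covariances are simultaneously diagonal, with noise levels bounded above and below. For one particle and any observation schedule, convergence in expectation from every initial state implies convergence almost surely and in all moments. If each unknown landmark is seen a positive fraction of the time, convergence holds exactly when an explicit graph on the landmarks is connected. The same criterion holds for any fixed number of particles, with resampling, when motion noise is sufficiently large relative to sensor noise. For one particle, constant noise and a periodic schedule, we find the exact polynomial decay rate of the bias. On a loop of $N$ landmarks its exponent is of order $1/N$.

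## 1 Introduction

A robot performing simultaneous localization and mapping (SLAM) must estimate landmark positions from measurements taken at poses that are themselves uncertain. A basic question about any SLAM algorithm is whether its map approaches the true one as data accumulate.

For the Kalman filter, this question is well understood in the linear case [2], and further results describe its accuracy and its nonlinear extension [6; 14]. Its updates, however, are quadratic in the number of landmarks. One line of work reduces this cost through submaps. Leonard and Newman [10] obtain a consistent and convergent constant-time method in this way.

A second line of work uses particle filters. FastSLAM [12] attaches a separate map to each of $M$ sampled paths. General error bounds for such filters concern a fixed horizon and large $M$ [3], and experiments show that a fixed set of particles degenerates over time [1]. The closest result to ours is the theorem of Montemerlo, Thrun, Koller and Wegbreit on FastSLAM 2.0 [13] (see also [11]). It asserts convergence in expectation for $M=1$. It gives no rate and does not describe an individual run. We know of no later strengthening.

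This paper determines when that conclusion is true, and strengthens it where it is. Under the covariance assumptions of Section 2, we prove the following.

- For one particle and every schedule, the conclusion of [13] either improves to almost sure convergence, or fails so badly that the correct map is reached with probability zero. Both cases occur.
- When unknown landmarks are seen with positive frequency, we give a necessary and sufficient condition for convergence and identify all possible limits. This holds for one particle at every noise level, and for any fixed number of particles if the sensor is accurate enough relative to the odometry.
- For one particle, constant noise and periodic schedules, we compute the convergence exponent and give a sharp bound on it in terms of how often the known landmark is seen.

Several ideas come from elsewhere. Graphs defined by divergent interaction sums govern consensus dynamics, as shown by Touri and Nedić [16] and by Hendrickx and Tsitsiklis [5]. Our Lyapunov function adapts the geometrically weighted order statistics of [5]. Removing noise by decreasing gains and martingale tails is standard in stochastic approximation [9] and in noisy consensus [8]. We also use the coalescence of particle ancestries (see [7]) and Harris' theorem in the form of [4]. The main new step concerns resampling, which biases the noise on the surviving path. We bound this bias by the same quantity that the Lyapunov function dissipates.

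## 2 Simultaneous Localization and Mapping

We use the linear model of [13]. The pose $s_t$ and the landmarks $\theta_1,\dots,\theta_N$, $N\ge2$, lie in $\mathbb R^d$. With controls $u_t$ and measurements $z_t$,

$$s_t=s_{t-1}+u_t+\delta_t,\qquad z_t=\theta_{n_t}-s_t+\varepsilon_t. \tag{1}$$

The noises $\delta_t\sim\mathcal N(0,P_t)$ and $\varepsilon_t\sim\mathcal N(0,R_t)$ are all independent. The *schedule* $n_1,n_2,\dots$ is deterministic, known, and contains every landmark infinitely often. We write $k_n(t)$ for the number of sightings of landmark $n$ up to time $t$.

Landmark 1, the *anchor*, is known exactly and has covariance zero. Every other landmark starts with an estimate and a covariance $\Sigma_{n,0}\succ0$.

Throughout, we assume that the problem is *regular*: in some linear coordinate system all $P_t$, $R_t$ and $\Sigma_{n,0}$ are diagonal, and

$$I\preceq R_t\preceq \bar R I,\qquad \underline P I\preceq P_t\preceq \bar P I \tag{2}$$

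for positive constants $\bar R,\underline P,\bar P$. The lower bound on $R_t$ fixes the units, so $\underline P$ measures motion noise relative to sensor noise.

Any constant $P,R\succ0$ can be diagonalized together. They therefore give a regular problem when the $\Sigma_{n,0}$ are multiples of $R$, as they are when landmarks are initialized at first sighting. Section 5 shows what can go wrong without a common diagonal form.

## 3 FastSLAM 2.0

We analyze the update equations given in [13], specialized to (1). Particle $m$ holds a pose $s_t^{[m]}$ and landmark means $\mu_{n,t}^{[m]}$. The covariances $\Sigma_{n,t}$ are deterministic and common to all particles. Put

$$Q_t=R_t+\Sigma_{n_t,t-1},\quad S_t=P_t+Q_t,\quad A_t=P_tS_t^{-1},\quad K_t=\Sigma_{n_t,t-1}Q_t^{-1}. \tag{3}$$

### 3.1 Updating The Pose And The Landmark

Each particle computes its innovation $\nu_t^{[m]}=z_t-\mu_{n_t,t-1}^{[m]}+s_{t-1}^{[m]}+u_t$. It draws an independent $\xi_t^{[m]}\sim\mathcal N(0,\Omega_t)$, where $\Omega_t=(P_t^{-1}+Q_t^{-1})^{-1}$, and sets

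$$s_t^{[m]}=s_{t-1}^{[m]}+u_t-A_t\nu_t^{[m]}+\xi_t^{[m]}, \tag{4}$$

$$\mu_{n_t,t}^{[m]}=\mu_{n_t,t-1}^{[m]}+K_t\nu_t^{[m]},\qquad \Sigma_{n_t,t}=(I-K_t)\Sigma_{n_t,t-1}. \tag{5}$$

### 3.2 Resampling

Parent indices $\iota_t^1,\dots,\iota_t^M$ are then drawn independently with probabilities

$$w_t^{[m]}\propto\exp\big(-\tfrac12\,\nu_t^{[m]T}S_t^{-1}\nu_t^{[m]}\big), \tag{6}$$

and particle $m$ becomes a copy of the updated particle $\iota_t^m$. After resampling, its errors are

$$\alpha_t^{[m]}=s_t^{[m]}-s_t,\qquad \beta_{n,t}^{[m]}=\mu_{n,t}^{[m]}-\theta_n. \tag{7}$$

We drop $[m]$ when possible and write $\beta_t=(\beta_{2,t},\dots,\beta_{N,t})$ and $x_t=(\alpha_t,\beta_t)$. For any map error $b$ we set $b_1=0$.

An *initial state* is an arbitrary deterministic choice of the $x_0^{[m]}$. The state with all entries equal to one is denoted $\mathbf 1$. By conditioning, our almost sure statements extend to random initial states independent of later noise. This covers initialization at first sighting, with the clock started once all landmarks have been seen.

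## 4 Convergence

Our first result applies to every schedule. It shows that wherever the conclusion of [13] holds, a much stronger one holds too.

**Theorem 1.** *For a regular problem and $M=1$, exactly one of the following is true.*

*(i) From every initial state, $\beta_t\to0$ almost surely and in $L^p$ for every finite $p$.*

*(ii) From every initial state, the event $\beta_t\to0$ has probability zero. From the initial state $\mathbf 1$, $E[\beta_t]$ does not tend to zero.*

To decide between these cases, define the *transition graph* $\mathcal G$ on the landmarks. It joins $n\ne n'$ if

$$\sum_{t:\ \{n_{t-1},n_t\}=\{n,n'\}}\frac1t=\infty. \tag{8}$$

Let $\mathcal Z$ be the space of map errors that are constant on each component of $\mathcal G$, and hence zero on the component of the anchor. Let

$$\pi=\min_{n\ge2}\ \liminf_{t\to\infty}k_n(t)/t.$$

The anchor is excluded from this minimum and may be arbitrarily rare.

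**Theorem 2.** *Consider a regular problem with $\pi>0$, and suppose that one of the following holds:*

*(a) $M=1$;*

*(b) $M$ is arbitrary and $\underline P\ge P_*$, where $P_*$ is a finite threshold depending only on $M,N,d,\bar R,\pi$;*

*(c) $M$ is arbitrary and $\mathcal G$ has no edges.*

*Then, from every initial state, the map errors of all particles converge almost surely and in every $L^p$, $p<\infty$, to a common limit $\beta_\infty$. The support of the law of $\beta_\infty$ is exactly $\mathcal Z$.*

*In particular, the filter converges almost surely to the correct map if and only if $\mathcal G$ is connected. The same condition is necessary and sufficient for convergence in expectation to the correct map from every initial state.*

*If the gaps between sightings of every landmark are bounded, then the $L^p$ norm of the map error is $O(t^{-c})$ for some $c>0$.*

Case (b) is the regime for which FastSLAM 2.0 was designed, with poor odometry and a good sensor. Case (c) shows that on some schedules no number of particles gives convergence to the correct map, whatever the noise levels.

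For one particle and a periodic schedule, the exponent can be computed. The coordinates then evolve independently, so we take $d=1$. Let $P,R$ be constant and $\rho=R/(P+R)$. Let the schedule have period $T$, extend it periodically to all integers, and write $k_n=k_n(T)$. For $n,n'\ge2$ define

$$W_{nn'}=\frac1{k_n}\sum_{1\le t\le T:\ n_t=n}\ \sum_{i\ge1}(1-\rho)\rho^{i-1}\,1\{n_{t-i}=n'\}. \tag{9}$$

This matrix has positive entries and row sums below one. Write its Perron eigenvalue as $1-\lambda$.

**Theorem 3.** *In this setting, with $M=1$, we have $|E[\beta_t]|=O(t^{-\lambda})$ from every initial state and $|E[\beta_t]|=\Theta(t^{-\lambda})$ from $\mathbf 1$. If $\lambda<1/2$, then $E|\beta_t|^2=\Theta(t^{-2\lambda})$ from every initial state. With $\gamma=k_1/(T-k_1)$,*

$$\lambda\ \le\ \frac{1-\rho^{\gamma}}{1-\rho^{1+\gamma}}\ \le\ \gamma\,\frac{\ln(1/\rho)}{1-\rho}. \tag{10}$$

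*The first inequality is an equality if each unknown landmark is seen once per period.*

The proofs are in the appendix.

## 5 Examples

**A counterexample to the theorem of [13].** Take $N=2$, $d=1$ and $P=R=\Sigma_{2,0}=1$. Observe the anchor at $t=2,4,8,\dots$ and landmark 2 at all other times. Both are seen infinitely often, but $\mathcal G$ has no edges. By Theorems 1 and 2, one particle converges to a wrong map with probability one, and from the initial state $\mathbf 1$ its expected error does not vanish.

The argument in [13] passes from infinitely many reductions of the error to a limit of zero. Because the landmark gain decays like $1/t$, those reductions can be summable. The boundary is narrow: seeing the anchor for the $i$-th time near $t=i\ln i$ gives the correct map, while $t=i\ln^2 i$ does not.

**A loop.** If the robot visits $1,2,\dots,N$ cyclically, the first inequality in (10) is an equality, with $\gamma=1/(N-1)$. The exponent $\lambda$ takes the following values.

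| | $N=11$ | $N=101$ | $N=1001$ |
|---|---|---|---|
| $P=R$ | 0.126 | 0.0137 | 0.00138 |
| $P=99R$ | 0.371 | 0.0454 | 0.00464 |

Halving $t^{-\lambda}$ requires multiplying $t$ by $2^{1/\lambda}$, which is exponential in $N$. For $N=101$ and $P=R$ the factor is about $2^{73}$.

**Covariances without a common diagonal form.** At odd times let $R_t=\mathrm{diag}(1,100)$ and $P_t=\begin{pmatrix}1&9\\9&100\end{pmatrix}$. At even times exchange the two coordinates. While a single particle observes only the anchor, its mean pose error is multiplied alternately by

$$L=\frac1{319}\begin{pmatrix}200&-9\\-900&200\end{pmatrix}$$

and by $L^T$. Since $L^TL$ has an eigenvalue above 7, anchor sightings can make the pose error grow exponentially.

## 6 Discussion

For regular linear problems with frequently seen unknown landmarks, one-particle FastSLAM 2.0 finds the true map exactly when the transition graph is connected. The criterion survives resampling with any fixed number of particles when the sensor is sufficiently accurate.

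The failures above are not forced by constant-time updating. An elementary relative-map estimator, in the spirit of [15], avoids them. Split time into rounds, each starting at an anchor sighting and ending when all landmarks have been seen. When a landmark first appears in a round, estimate it by adding $z_t-z_{t-1}+u_t$ to that round's estimate of landmark $n_{t-1}$. These estimates are unbiased, independent across rounds, and of variance $O(N)$. Their running averages converge almost surely on every schedule.

Some implementations compute the landmark update from the sampled pose instead of the predicted pose used in [13]. In equation (12) below, this replaces $K_t$ by $K_t(I-A_t)$ and $\eta_t$ by $\eta_t+(I-A_t)^{-1}\xi_t$. For $M=1$, only constants change in the proofs of Theorems 1 and 2.

Our threshold $P_*$ is far from practical, since the proof gives a value that grows at least exponentially in $N$ and $M$. We have not settled whether connectivity suffices for $M>1$ at all noise levels.

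## Appendix

We work in the diagonalizing coordinates. The symbol $|\cdot|$ denotes the maximum norm or its operator norm, and $\|Y\|_p=(E|Y|^p)^{1/p}$ with $p\ge2$. Constants $C$ may depend on the model, the schedule, $M$ and $p$, but never on time or on the initial state.

Put $\eta_t=\varepsilon_t-\delta_t$ and $\omega_t=-(I-A_t)\delta_t-A_t\varepsilon_t$. Along the ancestral line of any particle, $\nu_t=\alpha_{t-1}-\beta_{n_t,t-1}+\eta_t$, and

$$\alpha_t=(I-A_t)\alpha_{t-1}+A_t\beta_{n_t,t-1}+\omega_t+\xi_t, \tag{11}$$

$$\beta_{n_t,t}=(I-K_t)\beta_{n_t,t-1}+K_t\alpha_{t-1}+K_t\eta_t. \tag{12}$$

The diagonal entries of $A_t$ lie in $(0,1)$ and are bounded away from zero. For the anchor, $K_t=0$. For $n=n_t\ge2$,

$$K_t=\Sigma_{n,t}R_t^{-1},\qquad \Sigma_{n,t}^{-1}=\Sigma_{n,0}^{-1}+\sum_{r\le t:\,n_r=n}R_r^{-1}.$$

So the diagonal entries of $K_t$, which are below one, lie between $1/(\bar R(k_n(t)+C))$ and $\bar R/k_n(t)$.

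Let $B_t$ be the matrix of the noise-free part of (11)–(12), and let $\Phi_{t,r}=B_t\cdots B_{r+1}$. These matrices are nonnegative, with positive diagonals and row sums at most one. Let $J_tv$ be the vector with $K_tv$ in the slot of landmark $n_t$ and zeros elsewhere.

Define $\alpha^0_0=0$, $\alpha_t^0=(I-A_t)\alpha^0_{t-1}+\omega_t+\xi_t$, and $\zeta_t=\alpha^0_{t-1}+\eta_t$. Subtracting $\alpha^0_t$ from the pose error gives

$$x_t=(\alpha_t^0,0)+\Phi_{t,0}x_0+\sum_{r=1}^t\Phi_{t,r}J_r\zeta_r. \tag{13}$$

The analogous formula holds from any starting time.

If $M=1$, then $\zeta$ is a centered Gaussian process. It is obtained from independent vectors of bounded covariance through geometrically decaying coefficients. Young's inequality therefore gives, for deterministic vectors $c_r$,

$$\operatorname{Var}\Big(\sum_r c_r^T\zeta_r\Big)\le C\sum_r|c_r|^2. \tag{14}$$

We first record that the filter can reach any state.

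**Lemma 1.** *Suppose all landmarks have been seen by time $\tau$. If $M=1$, then $x_\tau$ is a nondegenerate Gaussian vector. For any $M$ and any nonempty open set, with positive probability all particles at time $\tau$ coincide and their error lies in that set.*

**Proof.** Let $M=1$. Each $\nu_t$, and also the pair $(\nu_\tau,\alpha_\tau)$, is an affine function of earlier noise plus an independent nondegenerate Gaussian vector. Hence $(\nu_1,\dots,\nu_\tau,\alpha_\tau)$ is nondegenerate. Since $\beta_{n,\tau}=\beta_{n,0}+\sum_{t\le\tau:\,n_t=n}K_t\nu_t$, the state $x_\tau$ is a surjective affine image of it.

For general $M$, condition on all Gaussian noises. With positive probability, every parent index up to time $\tau$ equals 1. On that event all particles equal the one-particle filter driven by $\xi^{[1]}$. *qed.*

**Proof of Theorem 1.** Let $h_t=\Phi_{t,0}\mathbf 1$. All its entries are positive.

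Suppose first that $h_t\to0$. Since $\Phi_{t,r}h_r=h_t$, we get $\Phi_{t,r}\to0$ for each $r$. For $n\ge2$ and $i\ge0$, let $Y_t^{n,i}$ be the part of the sum in (13) that comes from sightings number $2^i,\dots,2^{i+1}-1$ of landmark $n$. Each $Y^{n,i}_t$ tends to zero as $t\to\infty$.

By (14), the entries of $Y_t^{n,i}$ are centered Gaussians of variance at most $C2^{-i}$. Since $|B_t|\le1$, its norm can increase only at the $2^i$ sightings just listed. For $p\ge4$ this gives

$$\big\|\sup_t|Y_t^{n,i}|\big\|_p\le C\,2^{i/p}\,2^{-i/2}\le C\,2^{-i/4}.$$

Thus $\sum_{n,i}\sup_t|Y_t^{n,i}|$ lies in $L^p$. Dominated convergence in the map part of (13) proves (i).

Now suppose that $h_t\not\to0$. Its map part does not tend to zero either, since otherwise the noise-free form of (11) would force the pose part to zero. This map part is $E[\beta_t]$ for the initial state $\mathbf 1$.

Take $\tau$ as in Lemma 1. The vectors $x$ for which the map part of $\Phi_{t,\tau}x$ tends to zero form a subspace, and this subspace omits $h_\tau$. Given the noise after $\tau$, the values of $x_\tau$ that lead to $\beta_t\to0$ form either a translate of it or the empty set. By Lemma 1, this set has probability zero, which proves (ii). *qed.*

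We now prepare for Theorem 2, and assume $\pi>0$, so that $|K_t|\le C/t$. Put $t_j=\lfloor j^{3/2}\rfloor$. *Block $j$* is the set of times $t_j<t\le t_{j+1}$. Its length is of order $j^{1/2}$, which is of order $t_j/j$.

A constant is *structural* if it depends only on $M,N,d,\bar R,\pi$ and $P'=\min(\underline P,1)$. We write $C_0$ for such constants. We consider only blocks late enough that all $\Sigma_{n,t-1}\preceq I$ and

$$A_t\succeq a_0I,\qquad \tfrac{P'}2 I\preceq\Omega_t\preceq2\bar RI,\qquad \operatorname{Cov}(\omega_t)\preceq3\bar RI,\qquad \tfrac1{2\bar R}I\preceq t_jK_t\preceq\tfrac{2\bar R}\pi I\ \ (n_t\ne1), \tag{15}$$

where $a_0=P'/(3\bar R)$. The first three bounds follow from $I\preceq Q_t\preceq2\bar RI$. The last follows from the bounds on $K_t$ above.

For a map error $b$, define on block $j$ the noise-free pose path and its innovations by

$$f_{t_j}=b_{n_{t_j}},\qquad v_t=f_{t-1}-b_{n_t},\qquad f_t=f_{t-1}-A_tv_t. \tag{16}$$

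With sums taken over the block, put

$$H_j(b)_n=\sum_{t:\,n_t=n}K_tv_t,\qquad \mathcal T_j(b)=\frac1{t_j}\sum_t|v_t|. \tag{17}$$

Then $H_j$ is linear, $\mathcal T_j$ is a seminorm, and $|H_j(b)|\le C\mathcal T_j(b)\le C|b|/j$. Setting $v_{t_j}=0$, we have $v_t=(I-A_{t-1})v_{t-1}+b_{n_{t-1}}-b_{n_t}$. Hence

$$\frac1{2t_j}\sum_t|b_{n_t}-b_{n_{t-1}}|\ \le\ \mathcal T_j(b)\ \le\ \frac1{a_0t_j}\sum_t|b_{n_t}-b_{n_{t-1}}|. \tag{18}$$

We allow two kinds of deterministic start: arbitrary particles at time 0, or identical particles at some time $t_i$. All constants below are uniform over both. Let

$$X_t=1+\max_m|x_t^{[m]}|,\qquad \Delta_t=\max_{m,m'}|\beta_t^{[m]}-\beta_t^{[m']}|,\qquad \bar\nu_t=\max_m|\nu_t^{[m]}|.$$

Let $D$ be the value of $X$ at the start, let $b^j=\beta^{[1]}_{t_j}$, and let $E_j$ denote expectation given the history up to $t_j$. Throughout block $j$, every particle's map error is within

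$$\Xi_j=\Delta_{t_j}+\sum_{t\in\text{block }j}|K_t|\,\bar\nu_t$$

of $b^j$. Finally, put $\Psi_j=\Delta_{t_j}+X_{t_j}/j$, which is at most $3X_{t_j}$.

The next lemma says that the particles share nearly the same map.

**Lemma 2.** *For $t\ge2$, $\|X_t\|_p\le CD\ln t$ and $\|\Delta_t\|_p\le CD\,t^{-1}\ln t$. For $t$ in block $j$,*

$$(E_j\bar\nu_t^{\,p})^{1/p}\le CX_{t_j},\qquad (E_j\Xi_j^p)^{1/p}\le C\Psi_j,\qquad \|\Psi_j\|_p\le CD\,j^{-1}\ln j.$$

**Proof.** On every ancestral line, $|\alpha_t^0|$ and $|\zeta_t|$ are bounded by geometrically weighted sums of the variables $|\eta_r|+|\omega_r|+\max_m|\xi_r^{[m]}|$. These sums have bounded moments. Since $|K_t|\le C/t$, formula (13) gives the bound on $X_t$.

Apply the same formula from time $t_j$, and use $\bar\nu_t\le2X_{t-1}+|\eta_t|$. This gives the two conditional bounds.

Call $r$ a *collapse* if all parent indices at time $r$ coincide. Whatever the weights, this has conditional probability $\sum_m(w_r^{[m]})^M\ge M^{-M}$. Let $\tau$ be the last collapse up to time $t$, or the starting time if there is none. Then $\Pr(\tau<r)\le(1-M^{-M})^{t-r+1}$ for $r\le t$, and

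$$\Delta_t\le\frac Ct\sum_{t/2<r\le t}1\{\tau<r\}\,\bar\nu_r+2X_t\,1\{\tau<t/2\}.$$

The Cauchy–Schwarz inequality gives the bound on $\Delta_t$, and hence that on $\Psi_j$. *qed.*

We next bound the bias caused by resampling. The *frozen filter* on block $j$ is the filter in which every particle's map error is held at a fixed $b$, with the matrices (3) unchanged. For either filter, $\xi_t^*$ denotes the sampling noise at time $t$ on the ancestral line of particle 1 at time $t_{j+1}$.

**Lemma 3.** *For the frozen filter started from deterministic pose errors $\alpha^{[m]}$,*

$$\sum_t|E\xi_t^*|\le\frac{C_0}{\underline P}\sum_t|v_t|+C_0\big(1+|b|+\max_m|\alpha^{[m]}|\big).$$

**Proof.** The vector $e_t=(\alpha_t^{[m]}-f_t)_m$ is a Markov chain, with

$$e_t^{[m]}=(I-A_t)e_{t-1}^{[i]}+\omega_t+\xi_t^{[i]},\qquad i=\iota_t^m. \tag{19}$$

The innovation of particle $i$ is $e_{t-1}^{[i]}+v_t+\eta_t$. Thus $v$ enters only through the weights.

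*Forgetting.* We use Theorem 1.3 of [4]. Suppose that a Markov kernel $\mathcal P$ satisfies $\mathcal PU\le gU+K$ for a function $U\ge0$ and some $g\in(0,1)$. Suppose also that $\mathcal P(e,\cdot)\ge\epsilon\,\mathsf m$ whenever $U(e)\le L$, where $\mathsf m$ is a probability measure, $\epsilon>0$ and $L>2K/(1-g)$. Then there are $c>0$ and $q<1$, depending only on $g,K,L,\epsilon$, such that $\mathcal P$ contracts the distance $\int(1+cU)\,d|\mathsf m_1-\mathsf m_2|$ between probability measures by the factor $q$.

Take $U(e)=|e|$. The first hypothesis holds with structural constants, because

$$|e_t|\le(1-a_0)|e_{t-1}|+|\omega_t|+\max_m|\xi_t^{[m]}|.$$

For the second, let $|e_{t-1}|\le L$. With probability at least $M^{-M}/2$, we have $|\omega_t|\le C_0$ and a collapse occurs. The parents and $\omega_t$ are independent of the $\xi_t^{[m]}$. Given them, on this event $e_t$ consists of $M$ copies of one Gaussian vector, with bounded mean and covariance $\Omega_t$. By (15), the law of this vector dominates a structural multiple of the uniform law on the unit cube.

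All steps therefore contract the same distance by the same structural factor $q$, whatever $v$ is. Since $E[\xi_t^*\mid e_{t-1}]$ is bounded by $E\max_m|\xi_t^{[m]}|\le C_0$, we get for $r<t$

$$\big|E[\xi_t^*\mid e_r=e]-E[\xi_t^*\mid e_r=0]\big|\le C_0\,q^{t-r}(1+|e|). \tag{20}$$

Taking $r=t_j$, we may assume $e_{t_j}=0$, at the cost of the last term in the lemma. The fourth moments of all $e_r$ are then structurally bounded.

*Interpolation.* Replace $v$ by $\sigma v$ in the weights, with $0\le\sigma\le1$. At $\sigma=0$, changing the sign of all Gaussian noises preserves the weights and negates $\xi_t^*$. So $E\xi_t^*=0$ there.

Given the Gaussian noises, the expectation is a finite sum over parent indices. For fixed indices, the $e_r$ do not depend on $\sigma$. Differentiating the product of weights gives

$$\frac d{d\sigma}E\xi_t^*=\sum_rE[\xi_t^*Z_r],\qquad Z_r=\sum_m v_r^TS_r^{-1}\Big(\sum_iw_r^{[i]}e_{r-1}^{[i]}-e_{r-1}^{[\iota_r^m]}\Big).$$

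Here $|Z_r|\le2Md\,|v_r|\,|e_{r-1}|/\underline P$, which also justifies the differentiation. Moreover, $Z_r$ has mean zero given everything that precedes the draw of parents at time $r$.

For $r<t$, condition on time $r$ and subtract the constant $E[\xi_t^*\mid e_r=0]$. By (20),

$$|E[\xi_t^*Z_r]|\le C_0\,q^{t-r}|v_r|/\underline P.$$

For $r\ge t$, suppose a collapse occurs at one of the times $t,\dots,r-1$. Then $\xi_t^*$ is determined before the draw at time $r$, so this event contributes zero. Its complement has probability at most $(1-M^{-M})^{r-t}$. Hölder's inequality gives

$$|E[\xi_t^*Z_r]|\le C_0\,(1-M^{-M})^{(r-t)/2}|v_r|/\underline P.$$

Integrate over $\sigma$ and sum over $r$ and $t$. *qed.*

This bound carries over to the actual filter.

**Lemma 4.** *Let $\kappa=0$ if $M=1$, and $\kappa=C_0/\underline P$ otherwise, for a suitable $C_0$. Then*

$$\big|E_j[b^{j+1}]-b^j-H_j(b^j)\big|\le\kappa\,\mathcal T_j(b^j)+\epsilon_j,\qquad \|\epsilon_j\|_p\le CD\,j^{-6/5}.$$

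**Proof.** Condition on time $t_j$, write $X=X_{t_j}$, and use $b=b^j$ in (16). Follow the ancestral line of particle 1 at time $t_{j+1}$. Comparing (11) with (16), we see that its innovation at time $t$ equals

$$v_t+\eta_t+\sum_{t_j<r<t}\Big(\prod_{r<r'<t}(I-A_{r'})\Big)(\omega_r+\xi_r^*),$$

up to an error of at most $2\Xi_j+2X(1-a_0)^{t-1-t_j}$. Its map error at time $t_j$ is within $\Delta_{t_j}$ of $b^j$.

The noises $\eta_t$ and $\omega_r$ are common to all particles and have mean zero. Multiplying by $K_t$, summing over the block and using (15), we obtain

$$\big|E_j[b^{j+1}]-b^j-H_j(b^j)\big|\le\frac{C_0}{t_j}\sum_t|E_j\xi_t^*|+C\Big(\Delta_{t_j}+\frac{\Psi_j}j+\frac X{t_j}\Big).$$

By Lemma 2, the last term has $L^p$ norm at most $CDj^{-3/2}\ln j$. If $M=1$, then $E_j\xi_t^*=0$ and we are done.

For $M>1$, run the frozen filter from the same poses, with the same Gaussian noises, and couple the parent draws maximally at each step. While the parents have agreed, (11) shows that corresponding poses differ by at most $\Xi_j$. Corresponding innovations then differ by at most $2\Xi_j$.

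The exponents in (6) thus differ by at most $C\Xi_j(\Xi_j+\bar\nu_t)$. The same bound, with another $C$, holds for the total variation distance between the two laws of the parents. By Lemma 2, the conditional probability of any disagreement in the block is at most $Cj^{1/2}\Psi_jX$.

By Cauchy–Schwarz, the two values of $E_j\xi_t^*$ differ by at most $C(j^{1/2}\Psi_jX)^{1/2}$. Passing to the frozen filter therefore costs $Cj^{-1}(j^{1/2}\Psi_jX)^{1/2}$, whose $L^p$ norm is at most $CDj^{-5/4}\ln j$. Lemma 3 completes the proof, its last term contributing only $CX/t_j$. *qed.*

The last lemma provides a norm that the drift $H_j$ decreases at rate $\mathcal T_j$.

**Lemma 5.** *There is a norm $V$ on map errors, with $|b|\le V(b)\le C_0|b|$, that has the following property. For every $b$ there is a linear functional $\ell\le V$ with $\ell(b)=V(b)$ and*

$$\ell(H_j(b))\le-\mathcal T_j(b)+C_0|b|/t_j.$$

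**Proof.** It suffices to treat $d=1$ and add over coordinates. Let $\Gamma=4\bar R/(\pi a_0)$. By (15), $t_jK_t/A_t\in[2/\Gamma,\Gamma/2]$ whenever $n_t\ne1$. Define

$$V(b)=\max_\sigma\sum_{n\ge2}\Gamma^{2\sigma(n)-1}|b_n|,$$

where $\sigma$ ranges over bijections from $\{2,\dots,N\}$ to $\{1,\dots,N-1\}$. The maximum is attained by a $\sigma$ that ranks the $|b_n|$ in increasing order. For this $\sigma$, let $\ell$ have coefficients $\ell_n=\pm\Gamma^{2\sigma(n)-1}$, with the plus sign when $b_n\ge0$.

Put $g_t=\ell_{n_t}t_jK_t/A_t$, with $g_t=0$ at the anchor. By (16),

$$t_j\,\ell(H_j(b))=-\sum_tg_t(f_t-f_{t-1}).$$

For $y\ne0$, let $\psi(y)=\operatorname{sign}(y)\,\Gamma^{2\,\#\{n\ge2:\ |b_n|<|y|\}}$. We claim that

$$\psi(y)\ge g_t+1\ \text{ for }y>b_{n_t},\qquad \psi(y)\le g_t-1\ \text{ for }y<b_{n_t}.$$

This is clear at the anchor. Let $n=n_t\ge2$ and $b_n\ge0$. Above $b_n$ we have $\psi\ge\Gamma\ell_n$, and below it $\psi\le\ell_n/\Gamma$. The claim follows because $2\ell_n/\Gamma\le g_t\le\Gamma\ell_n/2$ and $\ell_n\ge\Gamma$. The case $b_n<0$ is symmetric.

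Since $f_t$ lies between $f_{t-1}$ and $b_{n_t}$, the claim gives

$$-g_t(f_t-f_{t-1})\le-|f_t-f_{t-1}|-\int_{f_{t-1}}^{f_t}\psi(y)\,dy.$$

Sum over the block. The integrals telescope to a quantity of size at most $2\Gamma^{2N}|b|$, and $|f_t-f_{t-1}|\ge a_0|v_t|$. Dividing $V$ and $\ell$ by $a_0$ proves the lemma. *qed.*

**Proof of Theorem 2.** Below, $\epsilon_j$ denotes nonnegative variables with $\|\epsilon_j\|_p\le CDj^{-6/5}$, which may change from line to line.

*Removing the noise.* The martingale differences $g_j=b^{j+1}-E_j[b^{j+1}]$ satisfy $\|g_j\|_p\le2\|\Xi_j\|_p\le CDj^{-1}\ln j$. Their series therefore converges almost surely. Put $y^j=b^j+\sum_{i\ge j}g_i$. Then $y^j-b^j\to0$ almost surely, and Burkholder's inequality gives

$$\|y^j-b^j\|_p+\|y^{j+1}-b^j\|_p\le CD\,j^{-1/2}\ln j.$$

We have $y^{j+1}-y^j=E_j[b^{j+1}]-b^j$. Since $H_j$ and $\mathcal T_j$ are Lipschitz with constant $C/j$, Lemma 4 yields

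$$|y^{j+1}-y^j-H_j(y^{j+1})|\le\kappa\,\mathcal T_j(y^{j+1})+\epsilon_j. \tag{21}$$

Let $\chi_j$ be $1/t_j$ times the number of transitions in block $j$ between different components of $\mathcal G$. By (8), $\sum_j\chi_j<\infty$. By (18), every $c\in\mathcal Z$ satisfies $|H_j(c)|+\mathcal T_j(c)\le C|c|\chi_j$.

*Convergence in cases (a) and (b).* For $\underline P\ge1$, structural constants do not depend on $\underline P$. We can therefore choose $P_*\ge1$ so that $\underline P\ge P_*$ implies $\kappa V(b)\le|b|/2$ for all $b$. In case (a), this inequality holds because $\kappa=0$.

Fix $c\in\mathcal Z$, and take the functional $\ell$ of Lemma 5 at the point $y^{j+1}-c$. Then $V(y^{j+1}-c)-V(y^j-c)\le\ell(y^{j+1}-y^j)$. By (21),

$$V(y^{j+1}-c)+\tfrac12\mathcal T_j(y^{j+1}-c)\le V(y^j-c)+\epsilon_j+C|c|\,(\chi_j+1/t_j). \tag{22}$$

Here Lemma 2 was used to absorb $C_0|y^{j+1}|/t_j$ into $\epsilon_j$.

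With $c=0$, summation shows that $\sum_j\mathcal T_j(y^{j+1})$ lies in $L^p$. By (21), so does $\sum_j|y^{j+1}-y^j|$. Hence $y^j$ converges to some $\beta_\infty$, almost surely and in $L^p$.

If $\beta_\infty$ differed at the two ends of an edge of $\mathcal G$, then (8) and (18) would make $\sum_j\mathcal T_j(y^{j+1})$ infinite. So $\beta_\infty\in\mathcal Z$ almost surely. Summing (22) over $j\ge i$ also gives, for every $c\in\mathcal Z$,

$$E|\beta_\infty-c|\le C\,E|b^i-c|+(D+|c|)\,o_i, \tag{23}$$

where $o_i\to0$ is a deterministic sequence that depends on neither $c$ nor the start.

*Convergence in case (c).* Now every map error lies in $\mathcal Z$. So (21) gives $|y^{j+1}-y^j|\le C\chi_j|y^{j+1}|+\epsilon_j$, whatever the size of $\kappa$. For large $i$, the discrete Gronwall inequality yields

$$\sum_{j\ge i}|y^{j+1}-y^j|\le C|y^i|\sum_{j\ge i}\chi_j+C\sum_{j\ge i}\epsilon_j.$$

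Thus $y^j$ again converges almost surely and in $L^p$. Using $|y^i|\le|y^i-c|+|c|$, we also recover (23).

In all three cases, every particle's map error in block $j$ is within $\Xi_j$ of $b^j$. Since $\sum_j\|\Xi_j\|_p^p<\infty$, all map errors converge to $\beta_\infty$, almost surely and in $L^p$.

*The support.* Fix $c\in\mathcal Z$ and $\varrho>0$. Start identical particles at a late time $t_i$, with pose error less than one and map error close enough to $c$. By (23), $E|\beta_\infty-c|<\varrho$, so $|\beta_\infty-c|<\varrho$ with positive probability. By Lemma 1, the original filter reaches such a state at time $t_i$ with positive probability. The Markov property shows that $c$ is in the support. Note that $\mathcal Z=\{0\}$ exactly when $\mathcal G$ is connected.

*Expectations.* If $\mathcal G$ is connected, convergence in $L^p$ gives convergence in expectation. Suppose it is not. By case (a), the map part $h_t'$ of $h_t=\Phi_{t,0}\mathbf 1$ converges to some $c^*\in\mathcal Z$. The support statement excludes alternative (i) of Theorem 1, so $c^*\ne0$.

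Now start all $M$ particles from $L\mathbf 1$, with $L>0$. By (13), $E|b^i-Lh'_{t_i}|\le C\ln t_i$. Applying (23) with $c=Lc^*$ gives

$$E|\beta_\infty-Lc^*|\le CL\,|h'_{t_i}-c^*|+C\ln t_i+(1+2L)\,o_i.$$

Choose first $i$ and then $L$ large. The right side is then less than $L|c^*|$, so $E\beta_\infty\ne0$.

*Bounded gaps.* In this case $\mathcal G$ is connected, so (a) or (b) applies. Every window of some fixed length contains all landmarks, including the anchor. By (18), $\mathcal T_j(b)\ge2c_1V(b)/j$ for some $c_1>0$ and all large $j$. Then (22) gives

$$(1+c_1/j)\,\|V(y^{j+1})\|_p\le\|V(y^j)\|_p+CDj^{-6/5}.$$

By induction, $\|y^j\|_p=O(j^{-c_2})$ for any $0<c_2<\min(c_1,1/5)$. The bounds on $y^j-b^j$ and $\Xi_j$ transfer this rate to all particles and all times. *qed.*

**Proof of Theorem 3.** For a map error $b$, let $F_t(b)=\sum_{r\ge0}(1-\rho)\rho^rb_{n_{t-r}}$. This is the periodic solution of $F_t=\rho F_{t-1}+(1-\rho)b_{n_t}$. By (9), $(Wb)_n$ is the average of $F_{t-1}(b)$ over the sightings of $n$ in one period. For $iT<t\le(i+1)T$ we have $A_t=1-\rho+O(1/i)$, and $K_t=1/(ik_{n_t})+O(i^{-2})$ if $n_t\ne1$.

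*The rate.* Run the noise-free recursion from $\mathbf 1$ at time $i_0T$, with $i_0$ large. The solution stays positive. Let $\ell$ be a positive left Perron vector of $W$, and put

$$U_i=\ell^T\beta_{iT},\qquad G_i=|\alpha_{iT}-F_0(\beta_{iT})|.$$

Then $U_i$ is comparable to $|\beta_{iT}|$. During the next period the map error moves by $O((U_i+G_i)/i)$, and for $0\le t\le T$,

$$|\alpha_{iT+t}-F_t(\beta_{iT})|\le\rho^tG_i+C(U_i+G_i)/i.$$

It follows that

$$G_{i+1}\le\rho G_i+C\,\frac{U_i+G_i}i,\qquad U_{i+1}=\Big(1-\frac\lambda i\Big)U_i+O\Big(\frac{G_i}i+\frac{U_i}{i^2}\Big).$$

Positivity also gives $U_{i+1}\ge(1-C/i)U_i$. So for a fixed $\rho_1\in(\rho,1)$ we have $G_{i+1}/U_{i+1}\le\rho_1G_i/U_i+C/i$, and hence $G_i/U_i\le C(\rho_1^{\,i-i_0}+1/i)$.

Thus $U_{i+1}/U_i$ equals $1-\lambda/i$ up to errors that are summable, uniformly in $i_0$. Both $U_i$ and the norm of the whole state are therefore $\Theta((i_0/i)^\lambda)$.

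The norm $|\Phi_{t,r}|=|\Phi_{t,r}\mathbf 1|$ is monotone in each of $t$ and $r$, and $\Phi_{r',r}\mathbf 1$ is always positive. The estimate thus extends to all $0\le r\le t$:

$$|\Phi_{t,r}|=\Theta\Big(\Big(\frac{r+1}{t+1}\Big)^{\lambda}\Big). \tag{24}$$

For fixed $r$, the map part of $\Phi_{t,r}\mathbf 1$ is also $\Theta(t^{-\lambda})$, because its entries shrink by at most a factor $1-C/i$ within period $i$. This proves the statements on $E[\beta_t]$.

By (13), (14) and (24), each entry of $\beta_t$ has variance at most $C\sum_{r\le t}(r/t)^{2\lambda}r^{-2}$. This is $O(t^{-2\lambda})$ if $\lambda<1/2$. For the lower bound, $x_t$ is $\Phi_{t,T}x_T$ plus an independent vector, and $x_T$ is nondegenerate by Lemma 1. Hence the total variance of $\beta_t$ is at least a positive multiple of $t^{-2\lambda}$.

*The bound on the exponent.* Let $b$ be a positive right Perron vector of $W$, and write $F_t=F_t(b)>0$. For $n_t\ne1$, put $y_t=F_{t-1}/b_{n_t}$. Over the sightings of each unknown landmark in one period, the $y_t$ average to $1-\lambda$.

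The ratio $F_t/F_{t-1}$ equals $\rho$ at the anchor and $\rho+(1-\rho)/y_t$ elsewhere. By periodicity, these ratios multiply to one. The function $y\mapsto\ln(\rho+(1-\rho)/y)$ is convex on $y>0$, so Jensen's inequality gives

$$0\ \ge\ k_1\ln\rho+(T-k_1)\ln\Big(\rho+\frac{1-\rho}{1-\lambda}\Big).$$

Solving for $\lambda$ yields the first inequality in (10). If each unknown landmark is seen once per period, all $y_t$ equal $1-\lambda$ and equality holds. The second inequality follows from $1-\rho^\gamma\le\gamma\ln(1/\rho)$ and $\rho^{1+\gamma}\le\rho$. *qed.*
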